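# The Minimax Regret of Quantile Forecast Aggregation against the Best Expert at Each Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts are often issued as collections of quantiles and scored by a weighted average of pinball losses, as in the continuous ranked probability score (CRPS) and the weighted interval score. The most accurate of $K$ experts may change from one quantile level to another, so aggregation methods are asked to compete with the best expert at each level. Without assumptions on the data, the known regret bound after $T$ rounds is of order $\sqrt{T\ln K}$, which is optimal for a single level. We determine the minimax regret for every weighting of the levels, up to an additive $\ln K$ and a bounded factor that tends to one as $K$ grows. For $m$ equally spaced levels and $T\ge\ln K$, it is of order $T^{1/3}(\ln K)^{2/3}+\sqrt{T\ln K/m}$. For the CRPS, it is asymptotic to $(T\ln^2K/16)^{1/3}$. The optimal forecaster runs exponential weights at each level, pools the resulting distributions and sorts. We also obtain the minimax rate for i.i.d. samples, and a variant that protects every individual level.

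## 1 INTRODUCTION

Forecasts of electricity demand, prices and epidemics are routinely reported as quantiles at many levels. The usual scores for them, the CRPS, its quantile-weighted versions (Gneiting and Ranjan, 2011) and the weighted interval score (Bracher et al., 2021), are averages of pinball losses over the levels. When several experts are available, one of them may be the most accurate in the center of the distribution and another one in a tail. This motivates combination weights that depend on the level (Gaillard et al., 2016; Fakoor et al., 2023). Berrisch and Ziel (2023) formalized the online version under the name of pointwise CRPS learning, with a benchmark that selects the best expert separately at each level.

The rate at which this benchmark can be approached without assumptions on the data has not been determined. The pinball loss is piecewise linear, and for a single level the minimax regret is of order $\sqrt{T\ln K}$ (Cesa-Bianchi et al., 1997). Running one algorithm per level gives the same bound for the average. Berrisch and Ziel (2023) obtain fast rates when the outcomes have conditional densities bounded away from zero. The CRPS is mixable, which gives regret $O(\ln K)$ on every sequence (V'yugin and Trunov, 2019; Korotin et al., 2021), but only against one expert used at all levels. Applied to the $K^m$ ways of assigning experts to $m$ levels, mixability gives a bound that grows linearly in $m$.

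Quantiles that are learned separately may cross. Sorting repairs this (Chernozhukov et al., 2010) and never increases the summed pinball loss (Fakoor et al., 2023). Recent online methods couple the levels in order to obtain ordered forecasts with coverage guarantees (Ding et al., 2025; Liu et al., 2026; see also Ochoa Rivera and Tewari, 2026), or to compete with base forecasters under all proper losses at once (Kim et al., 2026). To our knowledge, none of these works gives a distribution-free CRPS regret below order $\sqrt T$ against the best expert at each level.

We show that coupling the levels improves the rate, and we determine by how much. Section 2 states the problem. In Section 3, we define a pooling forecaster and bound its regret for an arbitrary weighting of the levels. In Section 4, we prove a matching lower bound, deduce the rates and their leading constants, and show that uncoupled methods cannot beat $\sqrt T$. Section 5 gives an implementation in time $O(mK\log(mK))$ per round. In Section 6, we obtain the improved average without sacrificing any level. Section 7 treats i.i.d. samples, and Section 8 discusses what remains open.

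## 2 BACKGROUND

### 2.1 Quantile scores

Outcomes and forecasts lie in $[0,1]$. Other bounded ranges follow by rescaling. The *pinball loss* at level $\tau\in(0,1)$ is
$$\ell_\tau(q,y)\equiv(y-q)(\tau-\mathbf 1\{y<q\}).$$
A Borel probability measure $\lambda$ on $(0,1)$ assigns to a forecast $q:(0,1)\to[0,1]$ the score $\int\ell_\tau(q(\tau),y)\,d\lambda(\tau)$. The forecast is *non-crossing* if it is nondecreasing.

We write $\lambda_m$ for the uniform measure on the levels $\tau_i=\frac{2i-1}{2m}$, $i=1,\dots,m$, and $\lambda_\infty$ for Lebesgue measure, with the convention $1/\infty=0$. The score for $\lambda_\infty$ is half the CRPS. Weighted interval scores correspond to finitely supported $\lambda$.

### 2.2 Level-wise regret

In each round $t=1,\dots,T$, the $K\ge2$ experts reveal Borel functions $f_{t,k}:(0,1)\to[0,1]$. The learner then issues $q_t$ and observes $y_t$. Its regret is
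$$\mathrm{Reg}\equiv\int\mathrm{Reg}_\tau\,d\lambda(\tau),\qquad \mathrm{Reg}_\tau\equiv\sum_{t=1}^T\ell_\tau(q_t(\tau),y_t)-\min_k\sum_{t=1}^T\ell_\tau(f_{t,k}(\tau),y_t).$$
The *minimax regret* $R(\lambda,T,K)$ is the infimum, over possibly randomized learners, of the supremum of $\mathbb E\,\mathrm{Reg}$ over sequences of advice and outcomes.

Our upper bounds use deterministic, non-crossing learners and allow crossing experts. Our lower bounds use non-crossing experts and allow randomized, crossing learners.

### 2.3 Threshold representation

Subtracting $\ell_\tau(1,y)$ from the loss changes no regret. Integrating the derivative in $q$ gives the standard decomposition over thresholds (see, e.g., Ehm et al., 2016):
$$\tilde\ell_\tau(q,y)\equiv\ell_\tau(q,y)-\ell_\tau(1,y)=\int_0^1\mathbf 1\{q\le z\}\,(\tau-\mathbf 1\{y\le z\})\,dz.\tag{1}$$

Throughout, $L\equiv\ln K$, $v(\tau)\equiv\tau(1-\tau)$ and $\nu(h)\equiv\int h\,d\nu$. The symbol $\asymp$ denotes equality up to absolute constant factors. We write $B_x(Y)\equiv x^Y(1-x)^{1-Y}$ for the Bernoulli probabilities and $\mathrm{kl}(x,x')$ for the Kullback–Leibler divergence of $B_x$ from $B_{x'}$. The derivative of $\ln B_x(Y)$ with respect to $\operatorname{logit}x=\ln\frac{x}{1-x}$ is $Y-x$, so
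$$|\ln B_x(Y)-\ln B_{x'}(Y)|\le|\operatorname{logit}x-\operatorname{logit}x'|.\tag{2}$$

## 3 POOLING ACROSS QUANTILE LEVELS

For a sorted forecast with staircase cumulative distribution function (CDF) $F$, the $\lambda_m$-score equals $\frac12\int_0^1(F(z)-\mathbf 1\{y\le z\})^2dz$. This correspondence between the pinball and Cramér losses appears in Bröcker (2012) and, in gradient form, in Lhéritier and Bondoux (2022). It shows that a sum of piecewise linear losses has curvature when viewed as a function of $F$. We need a version of this passage from quantiles to a CDF that allows arbitrary weights and a random proposal at each level.

Suppose that each level $\tau$ proposes a CDF $G_\tau$ on $[0,1]$, measurably in $\tau$. Let
$$F\equiv\int G_\tau\,d\lambda(\tau),\qquad F^{-1}(u)\equiv\min\{z\in[0,1]:F(z)\ge u\}.$$
Put $u_\tau^-\equiv\lambda((0,\tau))$ and $u_\tau^+\equiv\lambda((0,\tau])$. With $U$ uniform on $(0,1)$, define
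$$Q_\tau\equiv F^{-1}\big(u_\tau^-+U(u_\tau^+-u_\tau^-)\big),\qquad S_\tau(z)\equiv\Pr(Q_\tau\le z).$$
The *pooled forecast* is $q(\tau)\equiv\mathbb E\,Q_\tau$. If $\lambda=\lambda_m$ and the proposals are point masses, it is obtained by sorting them.

**Lemma 1.** *The pooled forecast is non-crossing. Moreover, there is a nondecreasing $c:[0,1]\to[0,1]$ such that, for all $\tau$, $z$ and $y$:*

*(i) $\int(S_\tau(z)-G_\tau(z))\,d\lambda(\tau)=0$;*

*(ii) $S_\tau(z)=1$ if $\tau<c(z)$, and $S_\tau(z)=0$ if $\tau>c(z)$;*

*(iii) $\tilde\ell_\tau(q(\tau),y)\le\int_0^1S_\tau(z)(\tau-\mathbf 1\{y\le z\})\,dz$.*

*Proof.* If $\tau<\tau'$, then $u^+_\tau\le u^-_{\tau'}$, so $Q_\tau\le Q_{\tau'}$ and $q$ is non-crossing.

We have $Q_\tau\le z$ if and only if $u_\tau^-+U(u_\tau^+-u_\tau^-)\le F(z)$. When $\tau\sim\lambda$ is independent of $U$, the left side is uniform on $(0,1)$, by the randomized probability integral transform. Hence $\int S_\tau(z)\,d\lambda=F(z)$, which is (i).

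Let $c(z)\equiv\sup\{\tau:u_\tau^+\le F(z)\}$, with $\sup\emptyset=0$. If $\tau<c(z)$, then $u_\tau^+\le F(z)$. If $\tau>c(z)$, then $u^-_\tau\ge u^+_{\tau'}>F(z)$ for any $\tau'\in(c(z),\tau)$. This gives (ii).

Finally, (iii) follows from Jensen's inequality and (1). ∎

We now define the proposals. Given a level $\tau$ and a learning rate $\eta>0$, let
$$a\equiv\frac{e^{\eta\tau}-1}{e^\eta-1},\qquad b\equiv1-\frac{e^{\eta(1-\tau)}-1}{e^\eta-1}.\tag{3}$$
Direct substitution gives $b/a=e^{\eta(1-\tau)}$ and $(1-b)/(1-a)=e^{-\eta\tau}$. Therefore
$$\frac{B_b(Y)}{B_a(Y)}=e^{\eta(Y-\tau)},\qquad \mathrm{kl}(x,a)-\mathrm{kl}(x,b)=\eta(x-\tau),\qquad\operatorname{logit}b-\operatorname{logit}a=\eta.\tag{4}$$
Taking $x=a$ and $x=b$ shows that $a<\tau<b$. Define
$$h_{\tau,\eta}(c)\equiv\frac1\eta\min\{\mathrm{kl}(c,a),\mathrm{kl}(c,b)\}\,\mathbf 1\{a\le c\le b\}.$$
This function is jointly continuous in $(\tau,\eta,c)$.

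The *pooling forecaster* is specified by a Borel function $\eta(\cdot)>0$. In round $t$ and at level $\tau$, with $\eta=\eta(\tau)$, it computes the normalized weights
$$w_k\propto\exp\Big(-\eta\sum_{s<t}\ell_\tau(f_{s,k}(\tau),y_s)\Big)$$
and sets
$$p_\tau(z)\equiv\sum_kw_k\mathbf 1\{f_{t,k}(\tau)\le z\},\qquad\pi_\tau(z)\equiv a+(b-a)p_\tau(z),\qquad G_\tau(z)\equiv\frac{\operatorname{logit}\pi_\tau(z)-\operatorname{logit}a}{\eta}.\tag{5}$$
By (4), $G_\tau$ is a CDF. The forecaster issues the pooled forecast of these proposals.

**Theorem 1.** *On every sequence, the pooling forecaster satisfies*
$$\mathrm{Reg}\le\Gamma(\eta)\equiv L\int\frac{d\lambda(\tau)}{\eta(\tau)}+T\sup_{c\in[0,1]}\int h_{\tau,\eta(\tau)}(c)\,d\lambda(\tau).$$

*Proof.* Define the mix loss
$$\mathrm{mix}_{t,\tau}\equiv-\frac1\eta\ln\sum_kw_k\,e^{-\eta\tilde\ell_\tau(f_{t,k}(\tau),y_t)}.$$
Its sum over the rounds telescopes:
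$$\sum_t\mathrm{mix}_{t,\tau}=-\frac1\eta\ln\Big(\frac1K\sum_ke^{-\eta\sum_t\tilde\ell_\tau(f_{t,k}(\tau),y_t)}\Big)\le\min_k\sum_t\tilde\ell_\tau(f_{t,k}(\tau),y_t)+\frac L\eta.\tag{6}$$

Fix a round and drop $t$. The mix loss is concave in the vector of expert losses. As in the mixability proofs for integral losses (Korotin et al., 2021), we apply Jensen's inequality to the integral in (1). This gives $\mathrm{mix}_\tau\ge\int_0^1M_{\tau,z}(\mathbf 1\{y\le z\})\,dz$, where, for $Y\in\{0,1\}$,
$$M_{\tau,z}(Y)\equiv-\frac1\eta\ln\big(1-p_\tau(z)+p_\tau(z)e^{\eta(Y-\tau)}\big)=-\frac1\eta\ln\frac{B_{\pi_\tau(z)}(Y)}{B_a(Y)}.$$
The affine extension of this function to $x\in[0,1]$ is
$$M_{\tau,z}(x)=\frac{\mathrm{kl}(x,\pi_\tau(z))-\mathrm{kl}(x,a)}{\eta}.$$
It takes values in $[-1,1]$ and has slope $-G_\tau(z)$. By Lemma 1(iii),
$$\int\big(\tilde\ell_\tau(q(\tau),y)-\mathrm{mix}_\tau\big)d\lambda\le\int_0^1\Delta_z(\mathbf 1\{y\le z\})\,dz,\qquad\Delta_z(x)\equiv\int\big(S_\tau(z)(\tau-x)-M_{\tau,z}(x)\big)d\lambda.$$

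The function $\Delta_z$ is affine, and its slope is zero by Lemma 1(i). We may therefore evaluate it at $x=c\equiv c(z)$, whatever the outcome is. By Lemma 1(ii), $S_\tau(z)(\tau-c)=-(c-\tau)_+$. By (4), the integrand of $\Delta_z(c)$ is then
$$\frac{\min\{\mathrm{kl}(c,a),\mathrm{kl}(c,b)\}-\mathrm{kl}(c,\pi_\tau(z))}{\eta}.$$
If $c\in[a,b]$, this is at most $h_{\tau,\eta}(c)$. If $c\notin[a,b]$, it is at most zero, because $\pi_\tau(z)\in[a,b]$ and $\mathrm{kl}(c,\cdot)$ is monotone on $[a,b]$. Thus $\Delta_z\le\sup_c\int h_{\tau,\eta(\tau)}(c)\,d\lambda$. Summing over the rounds and adding the integral of (6) proves the claim. ∎

**Remark 1.** In the usual analysis of exponential weights, every level pays order $\eta$ per round. Here $h_{\tau,\eta}$ has height $O(\eta)$ but vanishes outside a window of width $O(\eta)$ around $\tau$. At each threshold $z$, only the levels close to $c(z)$ pay. For $\lambda_\infty$, the cost per round is therefore $O(\eta^2)$.

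## 4 MINIMAX OPTIMALITY OF POOLING

We first compare $h$ with the function
$$g_w(u)\equiv\frac{(w/2-|u|)_+^2}{2w}.$$
It is unimodal in $u$ and nondecreasing in $w$, with $g_w(0)=w/8$ and $\int_{\mathbb R}g_w=w^2/24$.

**Lemma 2.** *The quantity $h_{\tau,\eta}(c)$ lies in $[0,1]$, is nondecreasing in $\eta$ and is convex in $1/\eta$. With $w=\eta v(\tau)$,*
$$g_{we^{-\eta}}(c-\tau)\le h_{\tau,\eta}(c)\le\min\{g_{we^{\eta}}(c-\tau),\,g_{\eta/4}(c-\tau)\}.$$
*The function of $c$ on the left is supported in $(0,1)$.*

*Proof.* See Appendix A.1. ∎

Let $\mathcal E$ be the set of Borel functions $\eta:(0,1)\to(0,1]$ with $\int d\lambda/\eta<\infty$, and let
$$V(\lambda,T,K)\equiv\inf_{\eta\in\mathcal E}\Gamma(\eta).$$

**Theorem 2.** *There are numbers $\kappa_K$, depending only on $K$, with $\inf_K\kappa_K>0$ and $\kappa_K\ge1-O(L^{-1/4})$, such that for all $\lambda$, $T$ and $K$,*
$$\kappa_K\big(V(\lambda,T,K)-L\big)\le R(\lambda,T,K)\le V(\lambda,T,K).$$
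*The lower bound holds with i.i.d. rounds, binary outcomes and non-crossing experts.*

*Proof.* The upper bound is Theorem 1. For the lower bound, we first find a least favorable distribution for $c$. We then choose a window around each level, use the windows to define random experts, and estimate how well the best of them does by chance. Fix parameters $\beta\in(0,L]$ and $x>1$.

**(Least favorable distribution)** For a probability measure $\nu$ on $[0,1]$ and $\eta\in\mathcal E$, let
$$\Phi(\nu,\eta)\equiv\int\Big[L\Big(\frac1{\eta(\tau)}-1\Big)+T\,\nu(h_{\tau,\eta(\tau)})\Big]d\lambda(\tau).$$
Then $\sup_\nu\Phi(\nu,\eta)=\Gamma(\eta)-L$.

We use the following minimax theorem (Fan, 1953). Suppose that a real function is concave and upper semicontinuous in its first argument on a compact convex set, and convex in its second argument on a convex set. Then its max-inf equals its inf-max.

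The function $\Phi$ is affine and weakly continuous in $\nu$, since $c\mapsto\int h_{\tau,\eta(\tau)}(c)\,d\lambda$ is continuous by dominated convergence. By Lemma 2, it is convex in the function $1/\eta$, which ranges over a convex set. Hence there is a $\nu$ such that
$$\Phi(\nu,\eta)\ge V-L\quad\text{for all }\eta\in\mathcal E.\tag{7}$$

**(Ordered windows)** Let $H$ be the binary entropy. For $0<a<b<1$, let $H_{a,b}$ be the affine function that agrees with $H$ at $a$ and $b$, and put
$$I(a,b)\equiv\int(H-H_{a,b})_+\,d\nu.$$
The integrand vanishes outside $(a,b)$. For $c\in(a,b)$, it equals $\mathbb E\,\mathrm{kl}(C,c)$, where $C\in\{a,b\}$ has mean $c$. Thus $I$ is continuous, and $I(a,b)\le\operatorname{logit}b-\operatorname{logit}a$ by (2). Since $H$ is strictly concave, enlarging $[a,b]$ cannot decrease $I$, and it strictly increases $I$ whenever $I(a,b)>0$.

For fixed $\tau$, the window $[a,b]$ in (3) grows with $\eta$. Indeed,
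$$\eta\,\partial_\eta\ln a=\psi(\eta\tau)-\psi(\eta)<0$$
for the increasing function $\psi(u)=u/(1-e^{-u})$, and the same calculation applies to $1-b$.

Let $\eta(\tau)$ be the largest $\eta\in(0,1]$ whose window satisfies $T\,I(a,b)\le\beta$. Denote that window by $[a_\tau,b_\tau]$ and put $I_\tau\equiv I(a_\tau,b_\tau)$. The superlevel sets of $\eta(\cdot)$ are closed in $(0,1)$, and $\eta(\tau)\ge\min\{1,\beta/T\}$, so $\eta\in\mathcal E$. By continuity,
$$\eta(\tau)=1\quad\text{or}\quad TI_\tau=\beta.\tag{8}$$

We claim that $a_\tau$ and $b_\tau$ are nondecreasing in $\tau$. Suppose that $[a_\tau,b_\tau]\subsetneq[a_{\tau'},b_{\tau'}]$ for some $\tau,\tau'$. Then $\eta(\tau)<\eta(\tau')\le1$ by (4). Hence $TI_{\tau'}>TI_\tau=\beta$, a contradiction. The left and right endpoints of any two windows are therefore ordered in the same way. Moreover,
$$\tau=\frac1\eta\ln\frac{1-a}{1-b}$$
is the mean of the logistic function over $[\operatorname{logit}a,\operatorname{logit}b]$, which is increasing in both endpoints. The claim follows.

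**(Random experts)** Independently in each round, draw $c_t\sim\nu$ and $Y_t\sim B_{c_t}$, and set $y_t=1-Y_t$. Draw independent uniform variables $U_{t,k}$ for $k<K$. The experts are $f_{t,k}=1-s_{t,k}$, where
$$s_{t,k}(\tau)\equiv\mathbf 1\{(1-U_{t,k})a_\tau+U_{t,k}b_\tau<c_t\}\quad(k<K),\qquad s_{t,K}(\tau)\equiv\mathbf 1\{\tau<c_t\}.$$
They are non-crossing by the previous step.

Fix $\tau$ and omit it from the notation. By (1), $\tilde\ell_\tau(q,y_t)=(1-q)(\tau-Y_t)$. Conditionally on $c_t$ and on everything the learner has seen, the expectation of this loss is minimized by expert $K$. Therefore
$$\mathbb E\,\mathrm{Reg}_\tau\ge\mathbb E\max_{k<K}(Z_k)_+,\qquad Z_k\equiv\sum_t\zeta_{t,k},\qquad\zeta_{t,k}\equiv(s_{t,K}-s_{t,k})(\tau-Y_t).$$

**(Change of measure)** If $c_t\in(a,b)$, let $C_{t,k}\equiv a+(b-a)s_{t,k}$ for $k\le K$. For $k<K$, we then have $\mathbb E[C_{t,k}\mid c_t]=c_t$, and we put
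$$\iota_{t,k}\equiv\ln\frac{B_{C_{t,k}}(Y_t)}{B_{c_t}(Y_t)}.$$
In this case, (4) gives
$$\eta\zeta_{t,k}=\ln\frac{B_{C_{t,k}}(Y_t)}{B_{C_{t,K}}(Y_t)}.\tag{9}$$
If $c_t\notin(a,b)$, then $\zeta_{t,k}=0$ almost surely, and we put $\iota_{t,k}\equiv0$.

Let $\iota_k\equiv\sum_t\iota_{t,k}$. Given $(c_t,Y_t)_{t\le T}$, the pairs $(Z_k,\iota_k)$, $k<K$, are i.i.d. Each $e^{\iota_k}$ has conditional mean one, because $B_u(Y)$ is affine in $u$. Let $\mathbb Q$ be the probability measure with density $e^{\iota_1}$.

We use the likelihood-weighting argument of one-shot coding theory (Yassaee et al., 2013). A maximum dominates a weighted mean, so symmetry and conditional Jensen's inequality give
$$\mathbb E\max_{k<K}(Z_k)_+\ge(K-1)\,\mathbb E\frac{(Z_1)_+e^{\iota_1}}{\sum_{k<K}e^{\iota_k}}\ge(K-1)\,\mathbb E\frac{(Z_1)_+e^{\iota_1}}{e^{\iota_1}+K-2}\ge\mathbb E_{\mathbb Q}\frac{(Z_1)_+}{1+e^{\iota_1}/(K-1)}.\tag{10}$$

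Under $\mathbb Q$, the rounds remain i.i.d. and $(c_t,s_{t,1})$ keeps its law. When $c_t\in(a,b)$, the conditional law of $Y_t$ given $(c_t,s_{t,1})$ becomes $B_{C_{t,1}}$, while its law given $c_t$ alone is still $B_{c_t}$. Hence $\mathbb E_{\mathbb Q}\iota_{t,1}=I_\tau$. For $c_t\in(a,b)$, equations (9) and (4) give
$$\mathbb E_{\mathbb Q}[\eta\zeta_{t,1}-\iota_{t,1}\mid c_t]=\mathrm{kl}(c_t,C_{t,K})=\eta\,h_{\tau,\eta}(c_t).$$
For other values of $c_t$, the first and last expressions both vanish. Consequently,
$$\mu_\tau\equiv\mathbb E_{\mathbb Q}Z_1=\frac{TI_\tau}{\eta}+T\,\nu(h_{\tau,\eta}).\tag{11}$$

Let $X$ be either $\iota_{t,1}$ or $\eta\zeta_{t,1}$. Both are log-likelihood ratios with the true conditional law in the numerator, so $\mathbb E_{\mathbb Q}e^{-X}=1$. By (2), $|X|\le\eta\le1$. The inequality $X^2\le3(e^{-X}-1+X)$, valid on $[-1,1]$, yields $\mathbb E_{\mathbb Q}X^2\le3\,\mathbb E_{\mathbb Q}X$. Summing variances over the rounds,
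$$\operatorname{Var}_{\mathbb Q}\iota_1\le3TI_\tau,\qquad\mathbb E_{\mathbb Q}Z_1^2\le\mu_\tau^2+\frac{3\mu_\tau}{\eta}.$$

**(Conclusion)** Let $\gamma\equiv\beta+x\sqrt{3\beta+9}$. We have $TI_\tau\le\beta$ by construction and $TI_\tau/\eta\le\mu_\tau$ by (11). The Cauchy–Schwarz and Chebyshev inequalities therefore give
$$\mathbb E_{\mathbb Q}\big[(Z_1)_+\mathbf 1\{\iota_1>\gamma\}\big]\le\frac{\sqrt{(\mu_\tau^2+3\mu_\tau/\eta)\,3TI_\tau}}{\gamma-\beta}\le\frac{\mu_\tau\sqrt{3\beta+9}}{\gamma-\beta}=\frac{\mu_\tau}{x}.$$
Since $\mathbb E_{\mathbb Q}(Z_1)_+\ge\mu_\tau$, restricting (10) to the event $\iota_1\le\gamma$ shows that
$$\mathbb E\,\mathrm{Reg}_\tau\ge\frac{1-1/x}{1+e^\gamma/(K-1)}\,\mu_\tau.$$

By (8) and (11), $\mu_\tau\ge\beta(1/\eta-1)+T\nu(h_{\tau,\eta})$. Integrating and using (7),
$$\int\mu_\tau\,d\lambda\ge\frac\beta L\,\Phi(\nu,\eta)\ge\frac\beta L(V-L).$$
The lower bound thus holds with
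$$\kappa_K=\frac\beta L\cdot\frac{1-1/x}{1+e^\gamma/(K-1)}.$$
For $L\ge256$, take $x=L^{1/4}$ and $\beta=L-3L^{3/4}$. Then $\gamma\le L-L^{3/4}$, so $\kappa_K$ is positive and at least $1-O(L^{-1/4})$. For the finitely many remaining $K$, take $\beta=1/2$ and $x=2$. ∎

It remains to evaluate $V$. The next two statements follow from Theorems 1 and 2 and Lemma 2. The calculations are in Appendices A.2 and A.3.

**Corollary 1.** *For all $T\ge1$, $K\ge2$ and $m\in\{1,2,\dots,\infty\}$,*
$$R(\lambda_m,T,K)\asymp\min\Big\{T,\;T^{1/3}L^{2/3}+\sqrt{TL/m}\Big\}.$$
*With the constant learning rate $\eta=\min\{(192L/T)^{1/3},(32mL/T)^{1/2}\}$, the pooling forecaster has*
$$\mathrm{Reg}\le0.27\,T^{1/3}L^{2/3}+\sqrt{TL/(8m)}.$$

**Corollary 2.** *Fix $\lambda$, and let $K\to\infty$ and $T/L\to\infty$.*

*(a) If $\lambda$ has a density $\rho$ that is continuous on $[0,1]$, then*
$$R(\lambda,T,K)\sim\Big(\frac9{32}\,TL^2\Big)^{1/3}\Big(\int_0^1\rho(\tau)^{3/2}\,\tau(1-\tau)\,d\tau\Big)^{2/3}.$$
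*In particular, the minimax regret in CRPS is $2R(\lambda_\infty,T,K)\sim(TL^2/16)^{1/3}$.*

*(b) If $\lambda$ puts masses $\alpha_1,\dots,\alpha_m>0$ on distinct levels $\tau_1,\dots,\tau_m$, then*
$$R(\lambda,T,K)\sim\Big(\frac{TL}2\sum_i\alpha_i^2\,\tau_i(1-\tau_i)\Big)^{1/2}.$$

For the median alone, (b) gives $\sqrt{TL/8}$. This is the classical constant of Cesa-Bianchi et al. (1997) for half the absolute loss. For several levels, (b) says that the weighted single-level minimax regrets combine through their Euclidean norm, whereas the standard bound adds them.

**Remark 2.** Berrisch and Ziel (2023) also consider the best convex combination of the experts at each level. There are at most $(e(T+1))^K$ combinations whose coefficients are multiples of $1/(KT)$, and they approximate every combination within $1/T$. Using them as experts gives CRPS regret $O(T^{1/3}(K\ln(2T))^{2/3})$. This benchmark contains the individual experts, so for fixed $K$ the exponent $1/3$ is optimal for it too.

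The improvement requires communication between the levels. Call a learner *uncoupled* if $q_t(\tau)$ depends only on $\tau$, its internal randomness, the past outcomes, and the advice given at level $\tau$ up to round $t$.

**Proposition 1.** *Let $d=\lfloor\log_2K\rfloor\le T$. For every $m\le\infty$ and every uncoupled learner, there is a sequence with non-crossing experts on which $\mathbb E\,\mathrm{Reg}\ge\sqrt{Td}/24$ under $\lambda_m$.*

*Proof.* See Appendix A.4. ∎

## 5 ALGORITHM

When $\lambda$ puts masses $\alpha_i$ on levels $\tau_1<\dots<\tau_m$, the pooled distribution $F$ has at most $mK$ atoms. The forecast at $\tau_i$ is the mean of $F^{-1}$ over the $i$-th of $m$ consecutive intervals of lengths $\alpha_1,\dots,\alpha_m$. This gives the following procedure.

> **Algorithm 1: one round of the pooling forecaster.**
>
> 1. At each level $\tau_i$, sort the $K$ expert forecasts and accumulate their weights to obtain $p_{\tau_i}$.
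> 2. Compute $G_{\tau_i}$ by (5). At each of its jumps, create an atom of mass $\alpha_i$ times the size of the jump.
> 3. Sort the atoms from all levels together.
> 4. From left to right, cut them into groups of masses $\alpha_1,\dots,\alpha_m$, splitting atoms where necessary.
> 5. Issue the weighted mean of group $i$ as the forecast at $\tau_i$.
> 6. Observe the outcome and update the exponential weights at each level.

Sorting dominates the cost, which is $O(mK\log(mK))$ time and $O(mK)$ memory per round. This is within a logarithmic factor of running exponential weights separately at each level.

## 6 GUARANTEES AT INDIVIDUAL LEVELS

A small average could hide a large regret at one level, offset by negative regrets elsewhere. We now exclude this by letting the pooling weights change over time. The update is Prod (Cesa-Bianchi et al., 2007), with the weighting of multiple learning rates used by Gaillard et al. (2014) and Koolen and van Erven (2015).

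**Theorem 3.** *Let $m<\infty$, $\tau_i=\frac{2i-1}{2m}$, $T\ge2$ and $\Lambda\equiv\ln(mK\lceil\log_2T\rceil)$. There is a deterministic non-crossing forecaster that satisfies, on every sequence,*
$$\max_i\mathrm{Reg}_{\tau_i}\le3\sqrt{T\Lambda},\qquad\frac1m\sum_i(\mathrm{Reg}_{\tau_i})_+\le4T^{1/3}\Lambda^{2/3}+3\sqrt{T\Lambda/m}.$$
*Moreover, for every $r\ge4\Lambda$, the fraction of levels with regret above $r$ is at most*
$$\frac{64\,T\Lambda^2}{r^3}+\frac{8\,T\Lambda}{mr^2}.$$

*Proof.* Let $\eta_j\equiv2^{-j}$ for $1\le j\le\lceil\log_2T\rceil$. Keep weights $W_{ikj}$, initially equal to one. In a given round, put $s_{ik}(z)\equiv\mathbf 1\{f_{t,k}(\tau_i)\le z\}$, and let $\omega_{ik}\propto\sum_j\eta_jW_{ikj}$ be normalized over all pairs $(i,k)$. Apply Lemma 1 with level masses and proposals
$$\alpha_i=\sum_k\omega_{ik},\qquad G_{\tau_i}=\frac1{\alpha_i}\sum_k\omega_{ik}s_{ik},$$
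and issue the pooled forecast. After observing $y$, multiply $W_{ikj}$ by $1+\eta_jX_{ik}$, where
$$X_{ik}\equiv\int_0^1(S_{\tau_i}(z)-s_{ik}(z))\,(c(z)-\mathbf 1\{y\le z\})\,dz\in[-1,1].$$

The weights stay positive. By Lemma 1(i), $\sum_{i,k}\omega_{ik}X_{ik}=0$, so their total remains $e^\Lambda$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, every $\eta=\eta_j$ satisfies
$$\sum_tX_{ik}\le\frac\Lambda\eta+\eta\sum_tX_{ik}^2.\tag{12}$$

By Lemma 1(ii),
$$D_{ik}\equiv\int_0^1(s_{ik}-S_{\tau_i})(\tau_i-c)\,dz=\int_0^1|s_{ik}-S_{\tau_i}|\,|\tau_i-c|\,dz.$$
By Lemma 1(iii), the regret of the round to expert $k$ at level $\tau_i$ is at most $X_{ik}-D_{ik}$. Also,
$$\eta X_{ik}^2\le\eta\int_0^1|s_{ik}-S_{\tau_i}|\,dz\le D_{ik}+\eta\int_0^1\mathbf 1\{|\tau_i-c(z)|<\eta\}\,dz.$$
Write $c_t$ for the function $c$ of round $t$, and let $N_i(x)\equiv\sum_t\int_0^1\mathbf 1\{|\tau_i-c_t(z)|<x\}\,dz$. Combining these inequalities with (12), the terms $D_{ik}$ cancel and $\mathrm{Reg}_{\tau_i}\le\Lambda/\eta+\eta N_i(\eta)$.

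For $x\in[1/T,1]$, some $\eta_j$ lies in $[x/2,x]$. Hence
$$(\mathrm{Reg}_{\tau_i})_+\le\frac{2\Lambda}x+xN_i(x).$$
This also holds for $0<x<1/T$, since $\mathrm{Reg}_{\tau_i}\le T$ and $2\Lambda\ge1$. Finally, an interval of length $2x$ contains at most $2xm+1$ levels, so
$$N_i(x)\le T,\qquad\frac1m\sum_iN_i(x)\le T\Big(2x+\frac1m\Big).$$

If $\Lambda>T$, all three claims follow from $\mathrm{Reg}_{\tau_i}\le T$. Otherwise, take $x=\sqrt{\Lambda/T}$ for the first and $x=\min\{(\Lambda/T)^{1/3},\sqrt{m\Lambda/T}\}$ for the second. For the third, take $x=4\Lambda/r$. A level with regret above $r$ then has $xN_i(x)>r/2$, and Markov's inequality gives the bound. ∎

## 7 LEARNING FROM I.I.D. SAMPLES

Suppose that we have $K$ conditional quantile models $f_k(x,\tau)\in[0,1]$ and $n$ independent copies of a pair $(x,y)$. The level-wise excess risk of an estimator $\hat q$ is
$$\int\Big[\mathbb E\,\ell_\tau(\hat q(x,\tau),y)-\min_k\mathbb E\,\ell_\tau(f_k(x,\tau),y)\Big]d\lambda_m(\tau),$$
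where the first expectation includes the training sample.

**Theorem 4.** *For all $n\ge1$, $K\ge2$ and $m\le\infty$, the minimax excess risk over all distributions and collections of $K$ models is*
$$\asymp\min\Big\{1,\;(L/n)^{2/3}+\sqrt{L/(nm)}\Big\}.$$
*The lower bound holds even if the models are non-crossing and, at each level, one of them is a true conditional quantile.*

*Proof.* Run the pooling forecaster of Corollary 1 on the sample. Its weights in round $t$, applied to the advice $f_k(x,\cdot)$, define a predictor $q_t(x,\cdot)$ that depends only on the first $t-1$ observations. Let $\hat q=\frac1n\sum_tq_t$. The loss is convex, and the expectation of a minimum is at most the minimum of the expectations. Hence the excess risk is at most $\mathbb E\,\mathrm{Reg}/n$, which gives the upper bound. The lower bound is proved in Appendix A.5. ∎

**Remark 3.** In particular, an excess risk of order $L/n$ is impossible without some distributional condition, such as the lower bound on the density in Berrisch and Ziel (2023).

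## 8 DISCUSSION

Adding equally spaced levels enlarges the benchmark, yet it lowers the minimax regret. The regret decreases as $m^{-1/2}$ until $m$ is of order $(T/\ln K)^{1/3}$, and then stays at order $T^{1/3}(\ln K)^{2/3}$. Reallocating the proposals among the levels produces a gain that does not depend on the outcome, and this gain pays for most of the gap between the mix loss and the actual loss. A related mechanism gives fast rates in prediction with abstention (Neu and Zhivotovskiy, 2020). The exponent $1/3$ also occurs in online isotonic regression (Kotłowski et al., 2016) and in upper bounds for $\ell_2$-calibration (Fishelson et al., 2025).

Some questions remain. The leading constants are identified only as $K\to\infty$. For convex combinations, Remark 2 determines the exponent of $T$ but not the dependence on $K$. Theorem 3 replaces $\ln K$ by $\ln(mK\lceil\log_2T\rceil)$, and we do not know whether this is necessary. Theorem 4 holds in expectation, and a high-probability version may require a different estimator.

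## A ADDITIONAL PROOFS

### A.1 Proof of Lemma 2

We use two variational formulas. The first is the value of a binary decision problem with an entropic cost of information, familiar from rational inattention (Caplin and Dean, 2013). For a random variable $C$ with mean $c$, let $\mathcal G(C)\equiv\mathbb E(C-\tau)_+-(c-\tau)_+$. We claim that
$$h_{\tau,\eta}(c)=\max_C\Big\{\mathcal G(C)-\frac{\mathbb E\,\mathrm{kl}(C,c)}\eta\Big\},\qquad g_w(c-\tau)=\max_C\Big\{\mathcal G(C)-\frac{\mathbb E(C-c)^2}{2w}\Big\}.\tag{13}$$
Here $C$ takes values in $[0,1]$ in the first formula and in $\mathbb R$ in the second, and $w>0$ is arbitrary.

Let $\phi(x)\equiv\min\{\mathrm{kl}(x,a),\mathrm{kl}(x,b)\}$. By (4), $\eta(x-\tau)_+=\mathrm{kl}(x,a)-\phi(x)$. Also, $\mathbb E\,\mathrm{kl}(C,a)-\mathrm{kl}(c,a)=\mathbb E\,\mathrm{kl}(C,c)$. The first objective therefore equals $(\phi(c)-\mathbb E\phi(C))/\eta$.

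The function $\phi(x)\mathbf 1\{x\notin[a,b]\}$ is convex and lies below $\phi$. By Jensen's inequality, the objective is at most $h_{\tau,\eta}(c)$. Equality holds for $C\in\{a,b\}$ if $c\in[a,b]$, and for $C=c$ otherwise. The same argument proves the second formula, with $(x-x')^2/(2w)$ in place of $\mathrm{kl}(x,x')/\eta$ and $\tau\mp w/2$ in place of $a,b$.

The range, monotonicity and convexity of $h$ follow from (13). Pinsker's inequality $\mathrm{kl}(x,c)\ge2(x-c)^2$ gives $h_{\tau,\eta}(c)\le g_{\eta/4}(c-\tau)$.

Now let $w=\eta v(\tau)$ and $\mathcal N\equiv\{x:|\operatorname{logit}x-\operatorname{logit}\tau|\le\eta\}$. The derivative of $\ln v(x)$ with respect to $\operatorname{logit}x$ is $1-2x$, so $v(x)/v(\tau)\in[e^{-\eta},e^\eta]$ on $\mathcal N$. Taylor's formula then gives, for $x,c\in\mathcal N$,
$$\frac{(x-c)^2}{2we^{\eta}}\le\frac{\mathrm{kl}(x,c)}\eta\le\frac{(x-c)^2}{2we^{-\eta}}.$$
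The interval $\mathcal N\subset(0,1)$ contains $[a,b]$ by (4). It also contains $[\tau-we^{-\eta},\tau+we^{-\eta}]$, because the derivative of $x$ with respect to $\operatorname{logit}x$ is $v(x)$.

If $h_{\tau,\eta}(c)>0$, both $c$ and the maximizer in the first formula lie in $\mathcal N$. Substituting that maximizer in the second formula gives $h_{\tau,\eta}(c)\le g_{we^\eta}(c-\tau)$. If $g_{we^{-\eta}}(c-\tau)>0$, both $c$ and the corresponding maximizer lie in $\mathcal N$. Substituting it in the first formula gives the lower bound. ∎

### A.2 Proof of Corollary 1

For a unimodal nonnegative function, a Riemann sum with spacing $1/m$ exceeds the integral by at most $1/m$ times the maximum. For constant $\eta$, Theorem 1 and the bound $h\le g_{\eta/4}$ therefore give
$$\mathrm{Reg}\le\frac L\eta+\frac{T\eta^2}{384}+\frac{T\eta}{32m}.$$
With the stated $\eta$, this is at most $\frac32(TL^2/192)^{1/3}+\sqrt{TL/(8m)}$. In addition, $\mathrm{Reg}\le T$ always holds.

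For the lower bound, a supremum over $c$ dominates any average. Thus every probability measure $\nu$ on $[0,1]$ satisfies
$$V-L\ge\int\inf_{0<\eta\le1}\Big[L\Big(\frac1\eta-1\Big)+T\nu(h_{\tau,\eta})\Big]d\lambda(\tau).\tag{14}$$
Take $\nu=(\lambda_\infty+\lambda_m)/2$. The levels in $[1/4,3/4]$ have $\lambda_m$-mass at least $1/3$. At each of them, $\eta v(\tau)e^{-\eta}\ge\eta/15$. Lemma 2 then gives $\nu(h_{\tau,\eta})\ge c_0(\eta^2+\eta/m)$ with $c_0=1/10800$.

If $\eta>1/2$, the bracket in (14) is at least $c_0T/4$. Otherwise it is at least
$$\frac{L}{2\eta}+c_0T\Big(\eta^2+\frac\eta m\Big).$$
By the arithmetic-geometric mean inequality, this is at least an absolute constant times $T^{1/3}L^{2/3}+\sqrt{TL/m}$. Theorem 2 completes the proof. ∎

### A.3 Proof of Corollary 2

We show that $V$ has the stated asymptotics as $T/L\to\infty$. Then $V/L\to\infty$, and Theorem 2 gives $R\sim V$. We use the identities
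$$\min_{\theta>0}\Big(\frac P\theta+\frac{P'\theta^2}{24}\Big)=\Big(\frac{9P^2P'}{32}\Big)^{1/3},\qquad\min_{\theta>0}\Big(\frac P\theta+\frac{P'\theta}8\Big)=\Big(\frac{PP'}2\Big)^{1/2}.$$
In both, the minimizer tends to zero as $P'/P\to\infty$.

**(a)** Let $A\equiv\int\rho^{3/2}v$. Fix $\varepsilon>0$ and take
$$\eta(\tau)=\frac{\theta}{(v(\tau)+\varepsilon)\sqrt{\rho(\tau)+\varepsilon}}.$$
As $\theta\to0$, this tends to zero uniformly. By Lemma 2, $h_{\tau,\eta(\tau)}(c)\le g_w(c-\tau)$ with $w=(1+o(1))\theta/\sqrt{\rho(\tau)+\varepsilon}$. This bound vanishes unless $|\tau-c|=O(\theta)$, and in that range $(\rho(\tau)+\varepsilon)/(\rho(c)+\varepsilon)\to1$ uniformly. Consequently,
$$\Gamma(\eta)\le\frac{LA_\varepsilon}\theta+(1+o(1))\frac{T\theta^2}{24},\qquad A_\varepsilon\equiv\int\rho\,(v+\varepsilon)\sqrt{\rho+\varepsilon}.$$
Optimizing $\theta$ and then letting $\varepsilon\to0$ gives $V\le(1+o(1))(9A^2TL^2/32)^{1/3}$.

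Conversely, let $\nu$ have density $\chi\equiv\rho^{3/2}v/A$, and fix $\tau$ with $\chi(\tau)>0$. By Lemma 2, $\nu(h_{\tau,\eta})$ is nondecreasing in $\eta$ and asymptotic to $\chi(\tau)v(\tau)^2\eta^2/24$ as $\eta\to0$. Learning rates bounded away from zero thus cost order $T$, and the infimum in (14) is asymptotic to
$$\big(9TL^2\chi(\tau)v(\tau)^2/32\big)^{1/3}.$$
Fatou's lemma and the identity $\int\rho\,(\chi v^2)^{1/3}=A^{2/3}$ give the matching lower bound.

**(b)** Let $A\equiv\sum_i\alpha_i^2v(\tau_i)$ and take $\eta(\tau_i)=\theta/(\alpha_iv(\tau_i))$. For small $\theta$, the windows of the different levels are disjoint. Lemma 2 gives
$$\Gamma(\eta)\le\frac{LA}\theta+(1+o(1))\frac{T\theta}8,$$
and so $V\le(1+o(1))\sqrt{TLA/2}$.

Conversely, let $\nu$ put mass $\nu_i=\alpha_i^2v(\tau_i)/A$ on $\tau_i$. Then $\nu(h_{\tau_i,\eta})\sim\nu_iv(\tau_i)\eta/8$ as $\eta\to0$. As in (a), the infimum in (14) at $\tau_i$ is asymptotic to $\sqrt{TL\nu_iv(\tau_i)/2}$. Summing with weights $\alpha_i$ gives $\sqrt{TLA/2}$. ∎

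### A.4 Proof of Proposition 1

Index $2^d$ experts by $k\in\{-1,1\}^d$, and duplicate some of them to reach $K$. Split the rounds into $d$ blocks of length at least $\lfloor T/d\rfloor$, and let $r(t)$ be the block of round $t$.

In each round, draw independently and uniformly $y_t\in\{0,1\}$, $U_t\in(0,1)$ and $\xi_t\in\{-1,1\}$. If $\xi_tk_{r(t)}=1$, expert $k$ predicts $y_t$ at every level. Otherwise it predicts $\mathbf 1\{\tau>U_t\}$. Both forecasts are non-crossing.

Fix $\tau$ and write $v=v(\tau)$. Call a round *active* if $\mathbf 1\{\tau>U_t\}\ne y_t$. This has probability $1/2$, and conditionally on it, $y_t=0$ with probability $\tau$. In an active round, the advice at level $\tau$ is a function of $(2y_t-1)\xi_t$, so it is conditionally independent of $y_t$. The same is then true of the forecast $q$ of an uncoupled learner. Given $q$, its expected loss in an active round is
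$$\tau(1-\tau)q+(1-\tau)\tau(1-q)=v.$$
Its expected total loss is therefore at least $Tv/2$.

Let $D_t\equiv\ell_\tau(\mathbf 1\{\tau>U_t\},y_t)$, which has mean $v$ and is independent of the signs. Expert $k$ loses $D_t(1-\xi_tk_{r(t)})/2$. By Jensen's and Khintchine's inequalities,
$$\mathbb E\,\mathrm{Reg}_\tau\ge\frac12\sum_{r=1}^d\mathbb E\Big|\sum_{t:r(t)=r}\xi_tD_t\Big|\ge\frac v2\sum_{r=1}^d\mathbb E\Big|\sum_{t:r(t)=r}\xi_t\Big|\ge\frac{vd}2\sqrt{\frac{\lfloor T/d\rfloor}2}\ge\frac v4\sqrt{Td}.$$
The claim follows from $\int v\,d\lambda_m=\frac16+\frac1{12m^2}$. ∎

### A.5 Proof of the lower bound in Theorem 4

We use Assouad's method. Let $d\equiv\min\{\lfloor\log_2K\rfloor,n\}$, and let $m'\ge m/3$ be the number of levels in $[1/4,3/4]$. Put
$$J\equiv\min\{m',\lfloor(n/d)^{1/3}\rfloor\},\qquad\delta\equiv\frac1{16}\sqrt{\frac{Jd}n}\le\frac1{16J}.$$
Choose levels $t_1,\dots,t_J\in[1/4,3/4]$ at mutual distance at least $1/(6J)$. For finite $m$, taking every $\lfloor m'/J\rfloor$-th level achieves this. The intervals $[t_j-\delta,t_j+\delta]$ are disjoint.

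Let $x=(j,r)$ be uniform on $\{1,\dots,J\}\times\{1,\dots,d\}$. For $\sigma\in\{-1,1\}^{J\times d}$, let $y\in\{0,1\}$ satisfy
$$\Pr\nolimits_\sigma(y=0\mid x=(j,r))=t_j+\delta\sigma_{jr}.$$
The models, indexed by $k\in\{-1,1\}^d$ and duplicated if necessary, are
$$f_k((j,r),\tau)=\mathbf 1\{\tau>t_j+\delta k_r\}.$$
They are non-crossing. If $|\tau-t_j|\le\delta$, the model $k=(\sigma_{j1},\dots,\sigma_{jd})$ is a true conditional $\tau$-quantile at every $x$. If $\tau$ lies in none of these intervals, every model is. The benchmark is thus the Bayes risk, and all conditional excess losses are nonnegative.

Fix $x=(j,r)$ and a level with $|\tau-t_j|\le\delta/2$. By (1), a forecast $q$ has conditional excess loss at least $q\delta/2$ when $\sigma_{jr}=1$, and at least $(1-q)\delta/2$ when $\sigma_{jr}=-1$. The sample distributions for two values of $\sigma$ that differ only in this coordinate have divergence
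$$\frac n{Jd}\,\mathrm{kl}(t_j+\delta,t_j-\delta)\le\frac n{Jd}\cdot\frac{4\delta^2}{v(t_j-\delta)}\le\frac4{39}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over uniform $\sigma$, the conditional excess loss of any estimator is therefore at least $\delta/8$.

The levels within $\delta/2$ of $t_j$ have $\lambda_m$-mass at least $\max\{1/m,\delta/2\}$. Hence some $\sigma$ gives excess risk at least
$$\frac\delta8\max\Big\{\frac1m,\frac\delta2\Big\}.$$

If $J=m'$, then $\delta/m\asymp\sqrt{d/(nm)}$. This dominates $(d/n)^{2/3}$ up to a constant, because $m\le3(n/d)^{1/3}$. Otherwise, $\delta^2\asymp(d/n)^{2/3}$. This dominates $\sqrt{d/(nm)}$ up to a constant, because $m\ge\frac12(n/d)^{1/3}$. Since $d\asymp\min\{L,n\}$, the claim follows. ∎
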